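\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Counting Proof of the Regret Bound for\\ Bandits with Trend Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bandit algorithm Exp3.T of Nakhe and Reiffenh\"auser restarts Exp3 whenever a test reports a new best action. With $K$ actions, $T$ rounds and $N$ trends of separation $\Delta_{sp}$, its switching regret is $\tilde O(N\sqrt{TK}/\Delta_{sp})$. We give a simpler proof of this theorem, for the same algorithm and parameters and with the same logarithmic factors. The proof rests on a deterministic invariant: the set of the last two empirically best actions cannot change without a restart. One count of intervals then replaces the analysis of false detections and detection delays, and one estimate covers both stochastic and adversarial losses. The argument also applies to the anytime setting and to choosing $m$ actions per round.
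\end{abstract}

\section{Introduction}

Imagine an editor who shows one of $K$ stories to each visitor of a news site and learns only whether that story was read. For a while one story clearly beats the rest, and then another takes its place. The editor would like to do almost as well as someone who knows the best story of each period. A natural plan is to run a bandit algorithm, sample all stories now and then, and start afresh when the samples point to a new favourite. Nakhe and Reiffenh\"auser \cite{NR} formalize this plan as the algorithm Exp3.T.

Such algorithms are usually analyzed by following the detector. One bounds how often it fires without cause and how long it stays silent after a real change. For Exp3.T neither question has to be answered. It is enough to look at the stretch between two restarts, whatever caused them. Apart from a few bad intervals, the best action is the same throughout such a stretch, and every stretch ends with a bad interval. The number of bad intervals therefore controls the regret.

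\textbf{Summary of Contribution:} We prove the main theorem of \cite{NR} (Theorem~5 there),
\begin{equation}\label{target}
R_T=O\left(\frac{N\sqrt{(TK\ln K)\ln(TK\ln K)}}{\Delta_{sp}}\right),
\end{equation}
in both of its loss models and with an explicit constant. The proof has no waiting times, does not tell true detections from false ones, and allows trends of any length. The only facts it quotes are Maclaurin's inequality and Hoeffding's lemma.

\section{Previous Work}

Auer et al.\ \cite{Auer} introduced Exp3 and its variant Exp3.S. The latter has switching regret $O(N\sqrt{TK\ln(TK)})$ without any gap and without knowledge of $N$. The rate $\tilde O(\sqrt{NTK})$ for unknown $N$ was reached for switches of the best mean in \cite{Suk,AGL}, and against any oblivious adversary by Zhang \cite{Zhang}. These results concern other algorithms and give no bound for Exp3.T.

Restarting Exp3 after a test is the idea behind Exp3.R of Allesiardo and F\'eraud \cite{AF}. For piecewise stationary losses, restart schemes are analyzed in \cite{Cao,Besson} and, in modular form, by Huang et al.\ \cite{Huang}. These three analyses bound false alarms and delays separately and assume that the changes are far apart.

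The closest work is \cite{NR}, which contains the only earlier analysis of Exp3.T that we know of. It has a sampling lemma for each loss model, the stochastic one in two steps. It then counts false detections and bounds the delay by a geometric waiting time. This last step needs further justification, since the tests after a change are not repeated attempts to detect it: once both compared intervals lie in the new trend, the test is unlikely to fire. Our proof has no such step. We keep from \cite{NR} the parameters, the way restarts and monitoring plays are charged, and the counting of sampling errors in expectation. What we add is the invariant and the single count that it permits.

\section{Problem Setting}

Let $K,T\ge2$. In round $t$, action $a\in[K]$ has a loss $X_t^a\in[0,1]$ with mean $\mu_t^a$. The losses are independent across rounds and independent of the learner's randomization. The learner picks an action $A_t$ and sees only its loss.

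The rounds are divided into $N$ consecutive \emph{trends}, unknown to the learner. Each trend has a \emph{best action} $a^*$ such that
\begin{equation}\label{gap}
\frac1C\sum_{t\in z}\bigl(\mu_t^a-\mu_t^{a^*}\bigr)\ge\Delta_{sp}
\end{equation}
for all $a\ne a^*$ and all windows $z$ of $C$ consecutive rounds inside the trend. This includes both models of \cite{NR}:
\begin{enumerate}
\item \textbf{Dynamic Stochastic Regime (DSR):} $C=1$.
\item \textbf{Adversarial Regime with Gap (ARG):} the losses are deterministic and $C$ is a constant.
\end{enumerate}
Writing $a_t^*$ for the best action of the trend that contains $t$, the expected switching regret is
\[
R_T=\E\sum_{t=1}^T\bigl(X_t^{A_t}-X_t^{a_t^*}\bigr).
\]

\underline{Assumption:} The learner knows a number $\Delta$ with $0<4\Delta\le\Delta_{sp}\le1$. As in \cite{NR}, bounds written with $O(\cdot)$ treat $C$ as a constant and $\Delta$ as being of order $\Delta_{sp}$. Our explicit bounds need neither convention.

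\section{The Algorithm}

Exp3 with learning rate $\eta$ draws $A_t$ from the distribution $q_t(a)=\exp(-\eta\sum_{r<t}\tilde X_r^a)/W_t$. Here $W_t$ is the normalizing sum and $\tilde X_t^a=X_t^a\mathbf 1\{A_t=a\}/q_t(a)$. We repeat its textbook guarantee and proof \cite[Theorem~3.1]{BCB} for completeness.

\begin{lemma}\label{exp3}
On a fixed sequence of $n$ loss vectors, the expected regret of Exp3 against any fixed action $c$ is at most $\eta Kn/2+(\ln K)/\eta$.
\end{lemma}

\begin{proof}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $W_{t+1}/W_t\le1-\eta X_t^{A_t}+\eta^2/(2q_t(A_t))$. Take logarithms, use $\ln(1+x)\le x$, and sum. As $W_1=K$,
\[
-\eta\sum_t\tilde X_t^c\le\ln W_{n+1}\le\ln K+\sum_t\Bigl(\frac{\eta^2}{2q_t(A_t)}-\eta X_t^{A_t}\Bigr).
\]
Now take expectations, using $\E\tilde X_t^c=X_t^c$ and $\E[1/q_t(A_t)]=K$.
\end{proof}

Exp3.T has the parameters
\[
\eta=\sqrt{\frac{\ln K}{TK}},\quad
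\delta=\sqrt{\frac{K}{T\ln K}},\quad
\gamma=\sqrt{\frac{Ks\ln K}{T}},
\]
where the sample size $s$, called $t^*$ in \cite{NR}, is an integer with
\begin{equation}\label{size}
s\ge\frac1{8\Delta^2}\ln\frac{2K}\delta .
\end{equation}
This is the requirement of \cite{NR} for ARG. The value $\frac1{2\Delta^2}\ln\frac{4K}\delta$ used there for DSR is larger. Both values are $O(\ln(TK\ln K)/\Delta^2)$.

The algorithm cuts the rounds into intervals $I_1,\dots,I_M$ of length $B=\lceil Ks/\gamma\rceil$, the last one possibly cut short. In each interval a uniformly random schedule reserves $s$ \emph{monitoring rounds} for each action. Exp3 plays in the other rounds and is updated only in those. (If $\gamma>1$ the schedule may not fit, and the learner may play arbitrarily.)

\subsubsection*{Trend Detection}

The \emph{leader} $\hat a_p$ is the action with the smallest average monitoring loss in $I_p$, with ties broken by a fixed rule. Exp3 is restarted after $I_p$ exactly when $p\ge3$ and $\hat a_p\ne\hat a_{p-2}$.

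To study the leaders we use two classical inequalities.

\begin{lemma}\label{classical}
(a) (Maclaurin \cite[Theorem~52]{HLP}.) If $y_1,\dots,y_B>0$ and $J$ is a uniformly random $s$-element subset of $[B]$, then $\E\prod_{t\in J}y_t\le(\frac1B\sum_ty_t)^s$.

(b) (Hoeffding \cite{Hoeffding}.) If $Y$ takes values in $[0,1]$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$ for all real $\lambda$.
\end{lemma}

\section{Regret Analysis}

We first show that leaders are usually correct. The method is Hoeffding's comparison of sampling with and without replacement \cite{Hoeffding}. Applying it directly to the random losses treats both models at once.

\begin{lemma}\label{leader}
Assume \eqref{size} and $B\ge4Cs$. If an interval $I$ of length $B$ lies inside a trend, its leader is the best action $a^*$ of that trend with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We may assume $\delta<1$. Then $s>1/(8\Delta^2)$, so $\epsilon=2\Delta-1/(4s)$ is positive. Let $\bar\mu_a$ be the average of $\mu_t^a$ over $I$. Cut $I$ into windows of length $C$ and fewer than $C$ leftover rounds. By \eqref{gap},
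\[
\bar\mu_a-\bar\mu_{a^*}\ge4\Delta-2C/B\ge2\epsilon\qquad(a\ne a^*).
\]

Let $\hat\mu_a$ be the average loss of $a$ over its set $J$ of monitoring rounds, and put $y_t=\E e^{\lambda(X_t^a-\bar\mu_a)}$. By independence and Lemma~\ref{classical}, with $Y$ the loss of $a$ in a uniformly random round of $I$,
\[
\E e^{\lambda s(\hat\mu_a-\bar\mu_a)}=\E\prod_{t\in J}y_t\le\Bigl(\frac1B\sum_{t\in I}y_t\Bigr)^s\le e^{s\lambda^2/8}.
\]
A wrong leader requires $\hat\mu_{a^*}\ge\bar\mu_{a^*}+\epsilon$, or $\hat\mu_a\le\bar\mu_a-\epsilon$ for some $a\ne a^*$. By Markov's inequality with $\lambda=\pm4\epsilon$, each of these $K$ events has probability at most $e^{-2s\epsilon^2}\le e^{2\Delta}e^{-8s\Delta^2}\le\delta/K$. The last step uses \eqref{size} and $e^{2\Delta}\le e^{1/2}<2$.
\end{proof}

\begin{theorem}\label{main}
The expected regret of Exp3.T satisfies
\[
R_T\le\max\{20N,2C\}\sqrt{TKs\ln K}.
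\]
In particular, \eqref{target} holds in DSR and ARG with the sample sizes of \cite{NR}.
\end{theorem}

\begin{proof}
Put $U=\gamma T=\sqrt{TKs\ln K}$. If $\gamma>1/(2C)$, then $R_T\le T<2CU$. So let $\gamma\le1/(2C)$. Then $B\ge Ks/\gamma\ge4Cs$, and Lemma~\ref{leader} applies.

Call $I_p$ \emph{settled} if $3\le p<M$ and $I_{p-2},I_{p-1},I_p$ lie in one trend. Call it \emph{good} if moreover all three leaders equal the best action of that trend. Intervals that are not good are \emph{bad}, and $Z$ is their number. A \emph{run} is a maximal sequence of consecutive intervals with no restart between them.

\textit{Step 1: The invariant.} If $p\ge3$ and no restart follows $I_p$, then $\hat a_p=\hat a_{p-2}$, and so
\[
\{\hat a_{p-1},\hat a_p\}=\{\hat a_{p-2},\hat a_{p-1}\}.
\]
Thus the set $\{\hat a_{p-2},\hat a_{p-1}\}$ is the same for all intervals $I_p$, $p\ge3$, of a run. For a good interval this set consists of the best action alone. Hence \emph{all good intervals of a run have the same best action}. Also, a good interval is neither last nor followed by a restart. So every run ends with a bad interval, and \emph{there are at most $Z$ runs}.

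\textit{Step 2: Regret in terms of $Z$.} Condition on all losses and schedules. This fixes the leaders, the runs and the good intervals, so in each run a fresh copy of Exp3 faces a fixed loss sequence. Compare that copy with the common best action of the run's good intervals, or with any action if there are none. By Lemma~\ref{exp3}, these comparisons cost at most $\eta KT/2+Z(\ln K)/\eta$ in total.

In the Exp3 rounds of good intervals, the compared action is $a_t^*$. Every other round adds at most $1$ to the regret. There are at most $BZ$ rounds in bad intervals. There are at most $\gamma T$ monitoring rounds in good intervals, because $Ks\le\gamma B$. Therefore
\begin{equation}\label{master}
R_T\le\frac{\eta KT}2+\gamma T+\Bigl(\frac{\ln K}\eta+B\Bigr)\E Z .
\end{equation}

\textit{Step 3: The count.} Besides $I_1$, $I_2$ and $I_M$, at most three intervals are unsettled for each of the $N-1$ trend changes. There are at most $T/B$ settled intervals, and by Lemma~\ref{leader} each is bad with probability at most $3\delta$. Hence
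\begin{equation}\label{count}
\E Z\le3N+3\delta T/B .
\end{equation}

It remains to insert the parameters. We have $\delta T/B\le\delta U/(Ks)=1/\sqrt s\le1$ and $\eta KT=(\ln K)/\eta\le U$. Since $Ks/\gamma\ge4$, also $B\le\frac54Ks/\gamma=\frac54U/\ln K\le2U$. So $R_T\le\frac32U+3U(3N+3)\le20NU$.
\end{proof}

If the losses of each trend lie in a range of known width $w$, then \cite{NR} allows the right side of \eqref{size} to be multiplied by $w^2$. This case is covered too. The proof of Theorem~\ref{main} uses \eqref{size} only through Lemma~\ref{leader}. In that lemma we may rescale the range to $[0,1]$, which keeps the leader and turns $\Delta$ into $\Delta/w$.

\subsubsection*{Extension to Anytime Version}

When $T$ is unknown, Anytime Exp3.T \cite{NR} starts from a guess $T'$ and runs Exp3.T afresh on periods of length $T_i=2^iT'$, $i\ge0$. Period $i$ is tuned for the horizon $T_i$, except that its sample size $s_i$ is computed from $\delta_i=T_i^{-3/2}\sqrt{K/\ln K}$.

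\begin{theorem}
Anytime Exp3.T satisfies \eqref{target} for all $T\ge T'$.
\end{theorem}

\begin{proof}
Using $\delta_i$ only enlarges the sample size, so \eqref{size} holds for the horizon $T_i$. The proof of Theorem~\ref{main} is unchanged if play stops before the horizon, with $I_M$ the last interval begun. Thus period $i$ costs at most $\max\{20N,2C\}\sqrt{T_iKs_i\ln K}$. Every period that begins has $T_i\le2T$. Hence $s_i=O(\ln(TK\ln K)/\Delta^2)$ and $\sum_i\sqrt{T_i}=O(\sqrt T)$.
\end{proof}

\section{Extension to Top-$m$ Actions}

Now the learner picks $m<K$ actions per round, sees each of their losses and pays the sum. Each trend has a best set $S$ of $m$ actions, and \eqref{gap} holds for all $a^*\in S$ and $a\notin S$. Regret is measured against these sets. Exp3 is replaced by online stochastic mirror descent (OSMD) with the negative entropy, whose guarantee we quote from \cite{ABL} and \cite[Chapter~5]{BCB}.

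\begin{lemma}\label{osmd}
On a fixed sequence of $n$ loss vectors in $[0,1]^K$, the expected regret of OSMD with learning rate $\eta$ against any fixed $m$-set is at most $\eta Kn/2+m\ln(K/m)/\eta$.
\end{lemma}

The resulting algorithm OSMD.T monitors the actions in $\lceil K/m\rceil$ groups of size $m$, with $s$ random rounds per group. The last group is padded with actions whose losses are ignored. The leader is the set of the $m$ empirically best actions. Following \cite{NR}, let $B=\lceil\sqrt{TKs}\rceil$ and $\eta=m\sqrt{\ln(K/m)/(TK)}$. We take $\delta=\sqrt{K/T}$, where \cite{NR} takes $\sqrt{mK/T}$, and let $s$ be the least integer satisfying \eqref{size}.

\begin{theorem}
The expected regret of OSMD.T with these parameters is $O\bigl(Nm\sqrt{TK\ln(TK/m)}/\Delta_{sp}\bigr)$.
\end{theorem}

\begin{proof}
If $T<K$, the bound $R_T\le mT$ suffices. Otherwise $\ln(TK)\le2\ln(TK/m)$, so it is enough to show $R_T\le\max\{20N,2C\}\,mV$ for $V=\sqrt{TKs}$. This is trivial if $T<2CV$. In the remaining case, $B\ge TKs/V\ge2CKs\ge4Cs$.

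Lemma~\ref{leader} holds for sets with the same proof, using the upper deviation for each action in $S$ and the lower deviation for each action outside it. Steps 1 and 3 are unchanged, and $\delta T/B\le1$ gives $\E Z\le3N+3$. In Step 2 we use Lemma~\ref{osmd} and charge $m$ per round instead of $1$. Good intervals contain at most $KsT/B\le V$ monitoring rounds, so
\[
R_T\le\frac{\eta KT}2+mV+\Bigl(\frac{m\ln(K/m)}\eta+mB\Bigr)\E Z .
\]
By \eqref{size} and $\Delta\le\frac14$ we have $s\ge\ln(4TK)\ge\ln(K/m)$. Hence $\eta KT\le mV$ and $m\ln(K/m)/\eta\le V$. With $B\le2V$ this gives $R_T\le20NmV$.
\end{proof}

\section{Conclusion}

Between two restarts of Exp3.T, the set of the last two leaders does not change. Each run can therefore be compared with a single action, and the switching regret bound reduces to the count \eqref{count}. The base algorithm enters only through its regret against a fixed choice, which is why the same three steps serve for one action and for $m$ actions per round.

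\end{document}
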